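# Sharp Mesh Complexity of Primal-Dual Gap Estimators for Regularized Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The obstacle problem is considered on a convex polytope, with a constant load and an $\alpha$-Hölder obstacle, $0<\alpha\le1$, that is uniformly negative on the boundary. We determine how many shape-regular simplices are needed, in the worst case, to bring the lowest-order primal-dual gap of its Moreau–Yosida regularization below a tolerance $\varepsilon$. The bounds match up to constants for all regularization parameters $\gamma\in[1,\infty]$ and all dimensions $d\ge2$. The answer is not monotone in $\gamma$. It peaks at $\gamma\approx1/\varepsilon$, where local refinement brings no worst-case gain. In the plane, the best worst-case rate of the unregularized estimator on $N$ elements is $N^{-1/2}\log N$ for every $\alpha$. The discretization error can be made this small for every $\gamma$, whereas the estimator is limited to $N^{-\alpha/4}$ at the critical parameter. The upper bounds concern the best possible meshes, not a particular algorithm. Finally, the rate $2/3$ reported for a thermoforming problem is shown to be impossible asymptotically when the limit is nonzero.

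## 1 Introduction

Pointwise constraints in variational and quasi-variational inequalities are often removed by a Moreau–Yosida regularization before finite elements are applied (cf. [HK06]). Building on [BM20], Stengl [Ste21] proposed to steer both the mesh and the regularization parameter by the primal-dual gap of the regularized problem. That paper treats convergence and reliability, but rates appear only experimentally. We ask how small such an estimator can be made by *any* mesh of a given size, and answer this for the case study of [Ste21], the obstacle problem.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open convex polytope with inradius $r_\Omega$. Fix $\alpha\in(0,1]$ and $0<\delta<r_\Omega^\alpha/2$. The class $\mathcal O$ of data consists of all pairs $(f,\psi)$ of a constant $f\in[-1,1]$ and an obstacle with
$$[\psi]_\alpha:=\sup_{x\ne x'\in\overline\Omega}\frac{|\psi(x)-\psi(x')|}{|x-x'|^\alpha}\le1,\qquad \psi\le-\delta\ \text{ on }\partial\Omega .$$
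With $\|\cdot\|$ the $L^2(\Omega)$-norm, the primal and dual functionals are
$$\mathcal E_\gamma(v):=\tfrac12\|\nabla v\|^2-(f,v)+P_\gamma(v),\qquad P_\gamma(v):=\tfrac\gamma2\|(\psi-v)^+\|^2,$$
$$\mathcal D_\gamma(p,\lambda):=\tfrac12\|p\|^2-(\lambda,\psi)+\tfrac1{2\gamma}\|\lambda\|^2 .$$
Here $v\in H_0^1(\Omega)$, and $(p,\lambda)$ is *feasible* if $\lambda\ge0$ and $-\operatorname{div}p=f+\lambda$. The value $\gamma=\infty$ stands for the original problem: $P_\infty$ is the indicator functional of $\{v\ge\psi\}$, and terms with a factor $1/\gamma$ are omitted. The minimizer of $\mathcal E_\gamma$ is denoted by $y=y_\gamma$.

On a conforming simplicial triangulation $\mathcal T$ we use the Courant space $S_0^1(\mathcal T)$, the Raviart–Thomas space $RT_0(\mathcal T)$ and the piecewise constants $P_0(\mathcal T)$. The *energy error* and the *optimal estimator* are defined by
$$e_\gamma^2(\mathcal T):=\inf_{v}\mathcal E_\gamma(v)-\mathcal E_\gamma(y),\qquad \eta_\gamma^2(\mathcal T):=\inf_{v,p,\lambda}\big(\mathcal E_\gamma(v)+\mathcal D_\gamma(p,\lambda)\big),$$
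where $v\in S_0^1(\mathcal T)$ and $(p,\lambda)\in RT_0(\mathcal T)\times P_0(\mathcal T)$ is feasible. The squared estimator of [Ste21, Section 4.1], together with its data approximation terms, dominates $\eta_\gamma^2(\mathcal T)$ up to a constant. Our lower bounds therefore apply to it.

Let $\mathbb T$ be the set of triangulations with $h_T^d\le\sigma|T|$ for all elements, where $h_T:=\operatorname{diam}T$. We fix $\sigma$ large enough to admit all bisection refinements of an initial mesh $\mathcal T_0$, and study
$$N_\eta(\varepsilon,\gamma):=\sup_{(f,\psi)\in\mathcal O}\min\{\#\mathcal T:\ \mathcal T\in\mathbb T,\ \eta_\gamma^2(\mathcal T)\le\varepsilon\}.$$
The number $N_e(\varepsilon,\gamma)$ is defined likewise with $e_\gamma$. The constants in $\lesssim$ and $\approx$, and the meaning of "small", depend only on $\Omega,\alpha,\delta,\sigma,\mathcal T_0$. Set
$$\Theta(\varepsilon):=\begin{cases}\varepsilon^{-1}\log^2(1/\varepsilon),&d=2,\\ \varepsilon^{-1-(d-2)/\alpha}\log(1/\varepsilon),&d\ge3,\end{cases}$$
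$$\Phi(\varepsilon,\gamma):=\begin{cases}(\gamma/\varepsilon)^{d/(2\alpha)},&\gamma\varepsilon\le1,\\[2pt] \varepsilon^{-d/\alpha}\,\dfrac{\log(1+\gamma\varepsilon)}{\gamma\varepsilon}+\Theta(\varepsilon),&\gamma\varepsilon>1,\end{cases}$$
with $\Phi(\varepsilon,\infty)=\Theta(\varepsilon)$.

**Theorem 1.** *For all small $\varepsilon>0$ and all $\gamma\in[1,\infty]$ the following hold.*

(i) *$N_\eta(\varepsilon,\gamma)\approx\Phi(\varepsilon,\gamma)$.*

(ii) *$N_e(\varepsilon,\gamma)\lesssim\Theta(\varepsilon)$, and $N_e(\varepsilon,\gamma)\approx\Theta(\varepsilon)$ if $\gamma\ge\varepsilon^{-2/\alpha}$.*

(iii) *If arbitrary, possibly anisotropic, triangulations are admitted, the lower bounds remain valid after deleting the factor $\log(1+\gamma\varepsilon)$ and, for $d\ge3$, the logarithm in $\Theta$.*

Thus the regularized problem can be far more expensive to certify than the original one. Near $\gamma=1/\varepsilon$ its multiplier copies the roughness of the obstacle on a set of volume of order one, and the dual functional measures that roughness in $L^2$. For larger $\gamma$, the discrete multiplier may be concentrated on a few small elements.

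Gap estimators for the unregularized problem are studied in [BHS08, RV18, BK23, AAP26]. The a priori rates in [Fal74, BK23, AAP26] require a solution in $H^2$, or at least in $H^{1+s}$ with $s>1/2$, which fails in $\mathcal O$. Optimality of an adaptive method for affine obstacles is proven in [CH15]. Adaptive approximation of rough functions and loads is treated in [BDDP02, CDN12]. That theory suggests the power of $\varepsilon$ in $\Theta$ for the unconstrained $H^1$-error, but it does not address the sign conditions or the dependence on $\gamma$. To our knowledge, Theorem 1 is new even for $\gamma=\infty$.

Section 2 bounds the energy error and Section 3 bounds the estimator. Section 4 constructs the matching examples, including one obstacle that works for all large $\gamma$, and returns to the experiments of [Ste21].

## 2 A Priori Bounds for Regularized and Discretized Obstacle Problems

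### 2.1 Meshes and Error Identities

For $\mathcal T\in\mathbb T$, let $\omega_T$ be the union of the elements touching $T$. Touching elements have comparable diameters, the sets $\omega_T$ have bounded overlap, and $\operatorname{dist}(T,\Omega\setminus\omega_T)\gtrsim h_T$.

The upper bounds use bisection of $\mathcal T_0$, for which the following is known ([BDD04, Ste08], and [DGS23, Theorems 7 and 8] for arbitrary $\mathcal T_0$).

- All descendants are uniformly shape regular. Those of generation $j$ do not overlap and have volume $\approx2^{-j}$.
- There are conforming uniform refinements of every size $h\le1$, up to a constant factor.
- In any sequence of conforming refinement steps, the number of added elements is at most a constant times the total number of marked ones.

A bisection mesh *avoids* a finite family $\mathcal F$ of simplices if none of its elements belongs to $\mathcal F$. Marking members of $\mathcal F$ as long as any occur yields an avoiding mesh with
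$$\#\mathcal T\lesssim1+\#\mathcal F.\tag{1}$$

Let $\Pi_0$ be the $L^2$-projection onto piecewise constants. Let $I$, $J$ and $I_{RT}$ be the nodal, Scott–Zhang and Raviart–Thomas interpolants. For $w\in H_0^1(\Omega)\cap C(\overline\Omega)$ we have
$$\|\nabla(w-Jw)\|\lesssim\|\nabla w-\Pi_0\nabla w\|,\qquad \|w-Jw\|_{L^\infty(T)}\lesssim\|w-Iw\|_{L^\infty(\omega_T)}.\tag{2}$$
Indeed, $J$ is a projection onto $S_0^1(\mathcal T)$ that is stable in $H_0^1$ and locally in $L^\infty$ [SZ90], and $\inf_{v\in S_0^1(\mathcal T)}\|\nabla(w-v)\|\lesssim\|\nabla w-\Pi_0\nabla w\|$ by [Vee16]. Moreover, $\operatorname{div}I_{RT}=\Pi_0\operatorname{div}$, and for $w\in H^2(T)$
$$\operatorname{err}_T^2(w):=\|\nabla w-\Pi_0\nabla w\|_{L^2(T)}^2+\|\nabla w-I_{RT}\nabla w\|_{L^2(T)}^2\lesssim h_T^2\|D^2w\|_{L^2(T)}^2.\tag{3}$$

The *multiplier* is $\mu:=-\Delta y-f\ge0$. For finite $\gamma$ it equals $\gamma(\psi-y)^+$. Expanding the square gives
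$$\mathcal E_\gamma(v)-\mathcal E_\gamma(y)=\tfrac12\|\nabla(v-y)\|^2+\big[\langle\mu,v-y\rangle+P_\gamma(v)-P_\gamma(y)\big].\tag{4}$$
The bracket is non-negative since $-\mu\in\partial P_\gamma(y)$. For finite $\gamma$ it is at most $\frac\gamma2\|v-y\|^2$. For feasible $(p,\lambda)$, inserting $(f,y)=(p,\nabla y)-(\lambda,y)$ gives
$$\mathcal E_\gamma(y)+\mathcal D_\gamma(p,\lambda)=\tfrac12\|p-\nabla y\|^2+\tfrac1{2\gamma}\|\lambda-\mu\|^2+(\lambda,(y-\psi)^+).\tag{5}$$
For $\gamma=\infty$ such identities are found in [RV18]. The gap is the sum of (4) and (5).

### 2.2 Approximation of the Primal Problem

**Theorem 2.** *For $(f,\psi)\in\mathcal O$, $\gamma\in[1,\infty]$ and small $\varepsilon$, there is a family $\mathcal F$ with $\#\mathcal F\lesssim\Theta(\varepsilon)$ such that $e_\gamma^2(\mathcal T)\lesssim\varepsilon$ on every bisection mesh avoiding $\mathcal F$.*

Two lemmas prepare the proof. The first uses classical comparison arguments. Write $\Omega_s:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>s\}$.

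**Lemma 3.** *There is $s\approx1$ such that, for all data in $\mathcal O$ and all $\gamma\in[1,\infty]$,*
$$[y]_\alpha\lesssim1,\qquad y-\psi\ge\delta/2\ \text{ outside }\Omega_{4s},\qquad \mu(B(x,r))\lesssim r^{d-2+\alpha}\ \text{ for all balls}.$$
*In particular, $\operatorname{supp}\mu\subset\{y\le\psi\}\subset\Omega_{4s}$ and $\mu(\Omega)\lesssim1$.*

*Proof.* Let $\gamma<\infty$. The equation $-\Delta w-\gamma(\psi-w)^+=f$ obeys the comparison principle. Let $\ell$ be the distance to the hyperplane containing a facet of $\Omega$. Set $A:=\max(\operatorname{diam}\Omega,2\delta^{1-1/\alpha})$ and $\beta:=\ell(A-\ell/2)$. Then $-\Delta\beta=1$ and $\beta\ge A\ell/2\ge\ell^\alpha-\delta\ge\psi$. So $\beta$ is a supersolution and $-\beta$ a subsolution. Minimizing over the facets gives $|y|\le A\operatorname{dist}(\cdot,\partial\Omega)$, which implies the second assertion.

For $\xi\in\mathbb R^d$ and $K\ge1$, the function $y(\cdot+\xi)-K|\xi|^\alpha$ is a subsolution on $\Omega\cap(\Omega-\xi)$. On the boundary of this set, $|y(\cdot+\xi)-y|\le A|\xi|$. Comparison with a suitable $K\approx1$ gives $[y]_\alpha\le K$. Both bounds pass to $\gamma=\infty$, because $y_\gamma\to y_\infty$ in $H_0^1(\Omega)$.

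For $x\in\Omega_{4s}$ and $r\le s$, take a standard cut-off function $\varphi$ between $B(x,r)$ and $B(x,2r)$. Then
$$\mu(B(x,r))\le-(y-y(x),\Delta\varphi)-(f,\varphi)\lesssim r^{d-2+\alpha}.$$
A covering argument treats the other balls. ∎

Let $\Gamma$ be the fundamental solution of $-\Delta$. Consider a non-negative measure $\nu\in H^{-1}(\Omega)$ of mass $\lesssim1$ supported in $\Omega_{3s}$, and let $u_\nu\in H_0^1(\Omega)$ solve $-\Delta u_\nu=f+\nu$. Thus $y=u_\mu$. We have
$$u_\nu=\Gamma*\nu+H_\nu,\qquad \|H_\nu\|_{H^2(\Omega)}+\|H_\nu\|_{C^2(\Omega_s)}\lesssim1.\tag{6}$$
To see this, take a smooth $\vartheta$ that equals one near $\partial\Omega$ and vanishes on $\Omega_{2s}$. Then $H_\nu+\vartheta\,(\Gamma*\nu)\in H_0^1(\Omega)$ has a uniformly bounded Laplacian, and convexity of $\Omega$ gives the $H^2$-bound. The interior bound follows because $-\Delta H_\nu=f$ is constant.

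We abbreviate $k(t):=\log(1/t)$ for $d=2$ and $k(t):=t^{2-d}$ for $d\ge3$. For small $\varepsilon$ and $h=\varepsilon^{1/\alpha}$, the number $m_\varepsilon:=\varepsilon/k(h)$ satisfies
$$h^d\le m_\varepsilon\le h^{d-2+\alpha},\qquad \Theta(\varepsilon)\approx m_\varepsilon^{-1}\log(1/h).\tag{7}$$

**Lemma 4.** *Let $\varepsilon$ be small and $h=\varepsilon^{1/\alpha}$. Let $\nu$ be supported in $\Omega_{3s}$ with $0\le\nu\lesssim h^{\alpha-2}$ and $\int\nu\lesssim1$. Then there is a family $\mathcal F$ with $\#\mathcal F\lesssim\Theta(\varepsilon)$ such that every bisection mesh $\mathcal T$ avoiding $\mathcal F$ satisfies $\max_Th_T\le\sqrt\varepsilon$ and*
$$\sum_{T\in\mathcal T}\operatorname{err}_T^2(u_\nu)\lesssim\varepsilon,\qquad \|u_\nu-Iu_\nu\|_{L^\infty(T)}\lesssim\varepsilon\quad\text{if }T\subset\Omega_s\text{ and }h_T>h .$$

The proof rests on Calderón–Zygmund theory and is deferred to the appendix. The idea of lifting an interpolant to respect the obstacle, used next, is that of one-sided approximation [MS74].

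*Proof of Theorem 2.* Let $h=\varepsilon^{1/\alpha}$, let $\varphi_h$ be a standard radial mollifier of radius $h$, and put $\nu:=\mu*\varphi_h$. By Lemma 3, Lemma 4 applies to $\nu$. Let $\mathcal T$ avoid the resulting family.

Set $W:=\Gamma*\mu$. By the mean value property, $W-W*\varphi_h$ is supported in $\Omega_{3s}$. Its negative Laplacian is $\mu-\nu$, so it equals $y-u_\nu$. By (6), $W=y-H_\mu$ has Hölder seminorm $\lesssim1$ on $\Omega_s$. Hence
$$\|y-u_\nu\|_{L^\infty(\Omega)}\lesssim\varepsilon,\qquad \|\nabla(y-u_\nu)\|^2=\int(y-u_\nu)\,d(\mu-\nu)\lesssim\varepsilon .$$
Lemma 4 and (2) now give $\|\nabla(y-Jy)\|^2\lesssim\varepsilon$.

On every element $T\subset\Omega_s$ we have $|y-Iy|\lesssim\varepsilon$. This follows from Lemma 4 if $h_T>h$, and from $[y]_\alpha\lesssim1$ otherwise. On all elements, $|y-Iy|\lesssim\varepsilon^{\alpha/2}$. By (2), for small $\varepsilon$,
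$$|y-Jy|\le C_1\varepsilon\ \text{ on }\Omega_{4s},\qquad |y-Jy|\le\delta/2\ \text{ on }\Omega .$$
Define $v:=Jy+C_1\varepsilon\,I\min(1,\operatorname{dist}(\cdot,\partial\Omega)/s)\in S_0^1(\mathcal T)$. Then $\|\nabla(v-y)\|^2\lesssim\varepsilon$. Moreover, $y\le v\le y+2C_1\varepsilon$ on $\Omega_{4s}$ and $v\ge\psi$ elsewhere. So $P_\gamma(v)\le P_\gamma(y)$ and $\langle\mu,v-y\rangle\le2C_1\varepsilon\mu(\Omega)$, and (4) yields the assertion. ∎

## 3 A Posteriori Theory

We turn to the dual variables, which are responsible for the dependence on $\gamma$.

**Theorem 5.** *For $(f,\psi)\in\mathcal O$, $\gamma\in[1,\infty]$ and small $\varepsilon$, there is a bisection mesh with $\#\mathcal T\lesssim\Phi(\varepsilon,\gamma)$ and $\eta_\gamma^2(\mathcal T)\lesssim\varepsilon$. If $\gamma\varepsilon\le1$, a uniform mesh suffices.*

Replacing $\varepsilon$ by a fixed multiple changes $\Theta$ and $\Phi$ by bounded factors. Hence Theorems 2 and 5, together with (1), give the upper bounds in Theorem 1.

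The discrete multiplier is built by first averaging and then concentrating $\mu$. Let $\mathcal U_h$ be a uniform bisection mesh with $h_T\approx h$. Assign common boundaries so as to obtain a Borel partition, and set
$$\mu_T:=\mu(T),\qquad \bar\mu:=\sum_{T\in\mathcal U_h}\mu_T\frac{\mathbb 1_T}{|T|}.$$
The space $H^{-1}$ carries the norm dual to $\|\nabla\cdot\|$.

**Lemma 6.** *For $0<h\le1$ we have*
$$\|\mu-\bar\mu\|_{H^{-1}}^2\lesssim h^\alpha,\qquad \tfrac1\gamma\|\mu-\bar\mu\|^2+(\bar\mu,(y-\psi)^+)\lesssim h^\alpha\min(1,\gamma h^\alpha).$$

*Proof.* Let $\varphi\in C_c^\infty(\Omega)$ have mean $\varphi_T$ on $T$. By [GT01, Lemma 7.16],
$$|\varphi(x)-\varphi_T|\lesssim\int_T|x-\xi|^{1-d}|\nabla\varphi(\xi)|\,d\xi\qquad\text{for }x\in T.$$
Integrate against $\mu$ and apply the Cauchy–Schwarz inequality. With both double integrals taken over $|x-\xi|\lesssim h$, we get
$$|\langle\mu-\bar\mu,\varphi\rangle|^2\lesssim\iint|x-\xi|^{\frac\alpha2-d}\,d\xi\,d\mu(x)\cdot\iint|x-\xi|^{2-d-\frac\alpha2}\,d\mu(x)\,|\nabla\varphi(\xi)|^2d\xi .$$
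The first factor is $\lesssim h^{\alpha/2}$. By Lemma 3 and summation over dyadic annuli, the second is $\lesssim h^{\alpha/2}\|\nabla\varphi\|^2$. This proves the first estimate.

For finite $\gamma$, the oscillation of $\mu$ on an element is $\lesssim\gamma h^\alpha$. Therefore
$$\tfrac1\gamma\|\mu-\bar\mu\|^2\lesssim h^\alpha\|\mu-\bar\mu\|_{L^1}\lesssim h^\alpha\min(1,\gamma h^\alpha).$$
If $\mu_T>0$, then $T$ meets $\{y\le\psi\}$, so $(y-\psi)^+\lesssim h^\alpha$ on $T$. Thus $(\bar\mu,(y-\psi)^+)\lesssim h^\alpha$. If $\gamma<\infty$ and $(y-\psi)^+\not\equiv0$ on $T$, then $\mu$ vanishes somewhere in $T$, so $\bar\mu\lesssim\gamma h^\alpha$ there. This gives the bound $\gamma h^{2\alpha}$ as well. ∎

The concentration step is a variant of Maurey's sampling argument [Pis81].

**Lemma 7.** *Let $\varepsilon$ be small, $\gamma\varepsilon>1$, $h=\varepsilon^{1/\alpha}$ and $m:=\min(\gamma\varepsilon h^d,m_\varepsilon)$. There is $\lambda\in P_0(\mathcal U_h)$, supported on $\lesssim1/m$ elements in $\Omega_{3s}$, with $0\le\lambda\lesssim h^{\alpha-2}$, $\int\lambda\lesssim1$ and*
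$$\|\lambda-\mu\|_{H^{-1}}^2+\tfrac1\gamma\|\lambda-\mu\|^2+(\lambda,(y-\psi)^+)\lesssim\varepsilon .$$

*Proof.* Select the elements of $\mathcal U_h$ independently, with probabilities $\min(1,\mu_T/m)$, and put
$$\lambda:=\sum_{T\text{ selected}}\max(\mu_T,m)\frac{\mathbb 1_T}{|T|}.$$
The pointwise bound and the location of the support follow from Lemma 3 and (7). The expected number of selected elements is $\lesssim1/m$. The mass placed on $T$ has mean $\mu_T$ and variance at most $m\mu_T$. In particular, $\mathbb E\lambda=\bar\mu$.

We have $\|\mathbb 1_T/|T|\|^2\approx h^{-d}$. We also have $\|\mathbb 1_T/|T|\|_{H^{-1}}^2\lesssim k(h)$, because the Green function of $\Omega$ is at most $\Gamma+C$. Independence yields
$$\mathbb E\|\lambda-\bar\mu\|_{H^{-1}}^2\lesssim mk(h)\le\varepsilon,\qquad \mathbb E\,\tfrac1\gamma\|\lambda-\bar\mu\|^2\lesssim\frac m{\gamma h^d}\le\varepsilon .$$
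Furthermore, $\mathbb E\int\lambda\lesssim1$, and $\mathbb E(\lambda,(y-\psi)^+)\lesssim\varepsilon$ by Lemma 6. By Markov's inequality, there is an outcome in which none of these five non-negative variables exceeds six times its mean. Lemma 6 and the triangle inequality finish the proof. ∎

*Proof of Theorem 5.* First let $\gamma\varepsilon\le1$. Since $\|\mu\|^2\le\|\mu\|_{L^\infty}\mu(\Omega)\lesssim\gamma$ and $\Omega$ is convex, every finite $\gamma\ge1$ gives
$$\|y\|_{H^2(\Omega)}^2\lesssim\gamma.\tag{8}$$
Take $\mathcal T=\mathcal U_h$ with $h:=(\varepsilon/\gamma)^{1/(2\alpha)}$. Choose $v=Jy$ and the feasible pair $(I_{RT}\nabla y,\bar\mu)$. Then $|v-y|\lesssim h^\alpha$, so (2)–(5), (8) and Lemma 6 give $\eta_\gamma^2(\mathcal T)\lesssim\gamma h^2+\gamma h^{2\alpha}\lesssim\varepsilon$.

Now let $\gamma\varepsilon>1$ and take $h,m,\lambda$ from Lemma 7. Let $\mathcal F$ be the union of three families: that of Theorem 2, that of Lemma 4 for $\nu=\lambda$, and the proper ancestors of the selected elements. There are $\lesssim\min(2^j,1/m)$ such ancestors in generation $j$, and only generations with $2^j\lesssim h^{-d}$ occur. Since $m\ge h^d$, we obtain from (7)
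$$\#\mathcal F\lesssim\Theta(\varepsilon)+m^{-1}\log(1+mh^{-d})\lesssim\Phi(\varepsilon,\gamma).$$
Choose $\mathcal T$ by (1). Each selected element is a union of elements of $\mathcal T$, so $\lambda\in P_0(\mathcal T)$. Consequently $(I_{RT}\nabla u_\lambda,\lambda)$ is feasible. Since $\|\nabla(u_\lambda-y)\|=\|\lambda-\mu\|_{H^{-1}}$, Lemmas 4 and 7 bound (5) by a multiple of $\varepsilon$. Theorem 2 does the same for (4). ∎

## 4 Examples and Application

All lower bounds rest on two consequences of (4) and (5), valid on every triangulation:
$$e_\gamma^2(\mathcal T)\ge\tfrac12\|\nabla y-\Pi_0\nabla y\|^2,\qquad \eta_\gamma^2(\mathcal T)\ge e_\gamma^2(\mathcal T)+\tfrac1{2\gamma}\|\mu-\Pi_0\mu\|^2.\tag{9}$$

In the examples, $f=0$ and balls are closed. Put $D:=(2\delta)^{1/\alpha}<r_\Omega$. We fix the following objects.

- A ball $B_0\subset\Omega$ at distance at least $D$ from $\partial\Omega$, and a closed cube $Q$ in its interior.
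- A smooth function $0\le\zeta\le1$, supported in $B_0$ and equal to one near $Q$.
- The cone $\phi(x):=(1-|x|)^+$.
- The function $\chi:=\delta\min(1,\operatorname{dist}(\cdot,B_0)/D)$. It satisfies $[\chi]_\alpha\le\frac12$ and $\chi=\delta$ on $\partial\Omega$.
- The solution $w_0\in H_0^1(\Omega)$ of $-\Delta w_0=\zeta$. It is smooth in $\Omega$. It is also Lipschitz, by the barrier in Lemma 3 and interior gradient estimates.

We shall use that a sum of functions with non-overlapping supports has Hölder seminorm at most twice the supremum of the individual seminorms.

### 4.1 Case Study: An Array of Spikes

We begin with two facts about meshes.

**Lemma 8.** *Let $\mathcal T$ be any triangulation, and let $B=B(z,\varrho)\subset\Omega$ contain exactly $N_B$ elements.*

(a) *If $g(x)=c-L|x-z|$ on $B$ and $N_B=0$, then $\|g-\Pi_0g\|_{L^2(B)}^2\gtrsim L^2\varrho^{d+2}$.*

(b) *If $g$ is a vector field with $|g(x)-g(x')|\approx L|x-x'|$ on $B$, then $\|g-\Pi_0g\|_{L^2(B)}^2\gtrsim L^2\varrho^{d+2}(1+N_B)^{-2/d}$.*

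*Proof.* Let $E\subset B$ be compact and convex, and suppose that $g$ takes two values on $E$ at distance $\gtrsim L\operatorname{diam}E$. Given a constant $q$, one of the two points, say $x$, satisfies $|g(x)-q|\gtrsim L\operatorname{diam}E$. By Lipschitz continuity, this persists on $x+\theta(E-x)\subset E$ for a small fixed $\theta$. Hence
$$\|g-q\|_{L^2(E)}^2\gtrsim L^2(\operatorname{diam}E)^2|E|.\tag{10}$$

Call an element *long* if it meets $B(z,\varrho/2)$ and is not contained in $B$. For such $T$, the set $E=T\cap B$ joins $B(z,\varrho/2)$ to $\partial B$. So (10) applies in both cases, with $\operatorname{diam}E\approx\varrho$. If long elements cover half of $B(z,\varrho/2)$, summation finishes the proof. This always happens when $N_B=0$.

Otherwise we are in case (b), and the elements inside $B$ have total volume $\gtrsim\varrho^d$. By (10), each contributes $\gtrsim L^2|T|^{1+2/d}$. Jensen's inequality gives the assertion. ∎

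**Lemma 9.** *Let $\mathcal T\in\mathbb T$, $R\ge2r$ and $B(z,R)\subset\Omega$. If $B(z,r)$ contains an element, then $B(z,R)$ contains $\gtrsim\log(R/r)$ elements.*

*Proof.* Take a shortest chain $T_0,\dots,T_l$ of successively touching elements with $T_0\subset B(z,r)$ and $T_l\not\subset B(z,R)$. Its first $l\ge1$ members are distinct and lie in $B(z,R)$. Diameters grow at most geometrically along the chain, so $R\le C^lr$. ∎

For small $r>0$ and $\gamma\in[1,\infty]$, define
$$\tilde\gamma:=\min(\gamma,r^{-2}),\qquad t:=\max(1,\tilde\gamma r^\alpha),\qquad R:=2rt^{1/d},$$
$$a:=\kappa\tilde\gamma r^\alpha,\qquad b:=a(r/R)^d=\kappa2^{-d}\min(1,\gamma r^\alpha),$$
where $\kappa>0$ is a small constant. Since $R\le2r^{(d-2+\alpha)/d}$ is small, $Q$ contains $n\approx R^{-d}$ disjoint balls $B(x_i,R)$.

The radial function $g:=a\phi(\cdot/r)-b\phi(\cdot/R)$ has integral zero. By Newton's theorem, $U:=\Gamma*g$ vanishes outside $B(0,R)$. We prescribe the multiplier and the solution, and then read off the obstacle:
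$$\mu:=b\zeta+\sum_{i=1}^ng(\cdot-x_i),\qquad y:=bw_0+\sum_{i=1}^nU(\cdot-x_i),\qquad \psi:=y+\frac\mu\gamma-\chi .\tag{11}$$

**Lemma 10.** *For a small fixed $\kappa$ we have $(0,\psi)\in\mathcal O$, and $y$ minimizes $\mathcal E_\gamma$. There is a constant $c_1\in(0,1]$ with the following property. If $\mathcal T$ is any triangulation such that at least half of the balls $B(x_i,r)$ contain no element, then*
$$\eta_\gamma^2(\mathcal T)\ge c_1r^\alpha\min(1,\gamma r^\alpha).$$
*For $\gamma>r^{-2}$, the same bound holds for $e_\gamma^2(\mathcal T)$.*

*Proof.* We have $-\Delta y=\mu\ge0$ and $\mu\chi=0$. Thus $\mu=\gamma(\psi-y)^+$ for finite $\gamma$, and the complementarity conditions hold for $\gamma=\infty$. So $y$ is the minimizer. Clearly $\psi=-\delta$ on $\partial\Omega$.

Since $|g|\le a$ and $\|g\|_{L^1}\lesssim ar^d$, radial symmetry gives
$$|\nabla U(x)|\lesssim ar^d(r+|x|)^{1-d}\le ar^{2-\alpha}|x|^{\alpha-1}.$$
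Radial integration yields $[U]_\alpha\lesssim ar^{2-\alpha}\le\kappa$. Also $[bw_0]_\alpha\lesssim\kappa$ and $[\mu/\gamma]_\alpha\lesssim(b+ar^{-\alpha})/\gamma\lesssim\kappa$. Hence $[\psi]_\alpha\le1$ for small $\kappa$, which is now fixed.

Take $x_i$ as the origin. Direct integration shows that on $B(0,R)$
$$\nabla y(x)=G(x)-a\cdot\begin{cases}\Big(\dfrac1d-\dfrac{|x|}{(d+1)r}\Big)x,&|x|\le r,\\[8pt] \dfrac{r^d}{d(d+1)}\dfrac{x}{|x|^d},&r\le|x|\le R,\end{cases}\tag{12}$$
where $G$ has Lipschitz constant $\lesssim b$. Suppose that $B(0,r)$ contains no element.

If $\gamma\le r^{-2}$, note that $\mu=a-(a/r-b/R)|x|$ on $B(0,r)$, with slope at least $a/(2r)$. By Lemma 8(a), this ball contributes $\gtrsim a^2r^d/\gamma$ to the last term in (9).

If $\gamma>r^{-2}$, then $b/a=2^{-d}r^{2-\alpha}$ is small. By (12), Lemma 8(b) applies to $\nabla y$ on $B(0,\tau r)$, with $L=a$ and a small fixed $\tau$. The ball contributes $\gtrsim a^2r^{d+2}$ to the first bound in (9).

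In both cases the total is $\gtrsim na^2r^d/\tilde\gamma\approx ab/\tilde\gamma\approx r^\alpha\min(1,\gamma r^\alpha)$. ∎

*Proof of Theorem 1.* Only the lower bounds remain. Choose $r$ with $c_1r^\alpha\min(1,\gamma r^\alpha)=2\varepsilon$, which is small uniformly in $\gamma\ge1$, and take the data (11). If $\eta_\gamma^2(\mathcal T)\le\varepsilon$, then at least half of the balls $B(x_i,r)$ contain an element. With Lemma 9 we conclude
$$\#\mathcal T\gtrsim\frac{r^{-d}}t\ \text{ for every }\mathcal T,\qquad \#\mathcal T\gtrsim r^{-d}\,\frac{\log(1+t)}t\ \text{ for }\mathcal T\in\mathbb T.\tag{13}$$

If $\gamma\varepsilon\le1$, then $\gamma r^\alpha\lesssim1$. Thus $t\approx1$ and $r^{2\alpha}\approx\varepsilon/\gamma$, and (13) is the required bound.

If $\gamma\varepsilon>1$, then $r^\alpha=2\varepsilon/c_1$ and $t\approx\min(\gamma\varepsilon,\varepsilon^{1-2/\alpha})$. Since $\log(1+t)/t$ decreases, (13) gives for $\mathcal T\in\mathbb T$
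$$\#\mathcal T\gtrsim\varepsilon^{-d/\alpha}\frac{\log(1+\gamma\varepsilon)}{\gamma\varepsilon}+\varepsilon^{-1-(d-2)/\alpha}\log(1/\varepsilon).$$
For arbitrary $\mathcal T$ the same holds without the logarithms. If $\gamma\ge\varepsilon^{-2/\alpha}$, then $\gamma>r^{-2}$, so the hypothesis $e_\gamma^2(\mathcal T)\le\varepsilon$ suffices. This settles $d\ge3$.

It remains to obtain $\varepsilon^{-1}\log^2(1/\varepsilon)$ for $d=2$ and $\gamma\varepsilon>1$. Here we use (11) with $r:=\sqrt\varepsilon$. Then $\tilde\gamma=r^{-2}$, $R=2r^{\alpha/2}$, $b=\kappa/4$ and $ar^2=bR^2$.

For each $i$ and each radius $\varrho=4^lr\le\tau R$ with $l\in\mathbb N_0$, place a ball $B$ of radius $\varrho$ whose centre has distance $2\varrho$ from $x_i$. Here $\tau\le1/3$ is a small constant. These balls are disjoint, and their number is
$$n'\approx R^{-2}\log(1/\varepsilon)\approx\varepsilon^{-\alpha/2}\log(1/\varepsilon).$$
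In view of (12) and the identity
$$\Big|\frac x{|x|^2}-\frac{x'}{|x'|^2}\Big|=\frac{|x-x'|}{|x||x'|},$$
Lemma 8(b) applies to $\nabla y$ on each $B$, with $L=bR^2/\varrho^2$, once $\tau$ is small enough to absorb $G$. By (9) and the Cauchy–Schwarz inequality, every triangulation satisfies
$$\eta_\gamma^2(\mathcal T)\ge e_\gamma^2(\mathcal T)\gtrsim\sum_B\frac{R^4}{1+N_B}\ge\frac{R^4n'^2}{n'+\#\mathcal T}\approx\frac{\log^2(1/\varepsilon)}{n'+\#\mathcal T}.$$
Since $n'=o(1/\varepsilon)$, the condition $e_\gamma^2(\mathcal T)\le\varepsilon$ forces $\#\mathcal T\gtrsim\Theta(\varepsilon)$. ∎

### 4.2 One Obstacle for All Large Parameters

The obstacles in (11) depend on $\varepsilon$ and $\gamma$. Up to logarithms, the peak also occurs along the regularization path of one fixed problem.

**Theorem 11.** *There are $(0,\psi_*)\in\mathcal O$ and $c>0$ such that, for all large finite $\gamma$ and all $\mathcal T\in\mathbb T$,*
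$$\#\mathcal T\le c\,\frac{\gamma^{d/\alpha}}{\log^2\gamma}\qquad\Longrightarrow\qquad\eta_\gamma^2(\mathcal T)\ge\frac c{\gamma\log^2\gamma}.$$

*Proof.* Choose disjoint slabs in $Q$ of thickness $\approx j^{-2}$, for $j\ge j_0$ with $j_0$ large. In the $j$-th slab, place $n_j\approx j^{-2}r_j^{-d}$ disjoint balls $B(x_{j,i},r_j)$ of radius $r_j:=2^{-j}$. For small $\kappa$, the obstacle
$$\psi_*:=\kappa w_0-\chi-\frac\kappa2\sum_{j,i}r_j^\alpha\,\phi\Big(\frac{\cdot-x_{j,i}}{r_j}\Big)$$
satisfies $(0,\psi_*)\in\mathcal O$.

Take a smooth $0\le\zeta_1\le1$, supported in $\{\zeta=1\}$ and equal to one on $Q$. Set $\bar y:=\kappa w_0-\frac\kappa{2\gamma}\zeta_1$. For $\gamma\ge\|\Delta\zeta_1\|_{L^\infty}$ we have
$$-\Delta\bar y\ge\tfrac\kappa2\zeta\ge\tfrac\kappa2\zeta_1\ge\gamma(\psi_*-\bar y)^+ .$$
Comparison gives $w:=\kappa w_0-y\ge\kappa/(2\gamma)$ on $Q$. By (8), $\|D^2w\|^2\lesssim\gamma$.

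Let $j$ be minimal with $\gamma r_j^\alpha\le1$, and write $r=r_j$. Then $\gamma r^\alpha\approx1$ and $j\approx\log\gamma$. On each ball $B=B(x_{j,i},r)$ we have $\psi_*\ge y$, and hence
$$\frac\mu\gamma=w-\frac\kappa2r^\alpha\phi\Big(\frac{\cdot-x_{j,i}}r\Big).$$

If $\#\mathcal T\le n_j/2$, at least half of these balls contain no element. For such a ball, an element $T\ni x_{j,i}$ has $h_T>r$. By shape regularity, $T\cap B$ contains a ball $B'$ of radius $c'r$, with $c'\approx1$. The cone $\phi$ is not affine on any ball inside its support. By compactness and scaling, the rescaled cone therefore has $L^2(B')$-distance $\gtrsim r^{d/2}$ from the affine functions. The corresponding distance of $w$ is $\lesssim r^2\|D^2w\|_{L^2(B')}$. As $\Pi_0\mu$ is constant on $B'$, summation gives
$$\gamma^{-2}\|\mu-\Pi_0\mu\|^2\ge c''j^{-2}r^{2\alpha}-Cr^4\gamma .$$
The last term is at most $Cr^{2\alpha+1}$ and is absorbed for large $\gamma$. Now apply (9). ∎

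For instance, let $d=2$, $\alpha=1$ and $\gamma=C\sqrt N\log N$, with $C$ and $N$ large. For this fixed Lipschitz obstacle, every mesh in $\mathbb T$ with at most $N$ elements has $\eta_\gamma\gtrsim N^{-1/4}\log^{-3/2}N$. By Theorem 2, one of them has $e_\gamma\lesssim N^{-1/2}\log N$. So no choice of lowest-order dual variables makes the gap efficient for the energy error uniformly in $\gamma$.

### 4.3 Adaptive Refinement and the Thermoforming Experiment

Theorem 1 limits every strategy that couples $\gamma$ to the size of the gap. For Lipschitz obstacles in the plane and $\gamma=\varepsilon^{-\theta}$, it reads as follows.

| Coupling | Worst-case number of elements |
|---|---|
| $0\le\theta\le1$ | $\varepsilon^{-1-\theta}$ |
| $1<\theta<2$ | $\varepsilon^{\theta-3}\log(1/\varepsilon)$ |
| $\theta\ge2$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ |

The classical regularization error $O(1/\gamma)$ in the energy, valid for square integrable multipliers, suggests the choice $\theta=1$. On $\mathcal O$ this is the most expensive coupling.

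For a planar thermoforming QVI, [Ste21, Section 4.3] observes an estimator decaying like $N^{-2/3}$ and does not exclude such a rate. The squared estimator there is a sum of non-negative terms. One of them is $\frac12\|\nabla v-p\|^2$, with the discrete membrane $v$ and a flux $p\in RT_0(\mathcal T)$. An elementary saturation argument therefore decides the question.

**Proposition 12.** *Let $d=2$ and let $\mathcal T_n$ be arbitrary triangulations. Let $v_n\in S_0^1(\mathcal T_n)$ and $p_n\in RT_0(\mathcal T_n)$, with $v_n\rightharpoonup v\ne0$ in $H_0^1(\Omega)$. Then*
$$\liminf_{n\to\infty}\,(\#\mathcal T_n)^{1/2}\|\nabla v_n-p_n\|>0 .$$

*Proof.* On a triangle with barycentre $x_T$ we have $p_n=p_n(x_T)+\frac12(\operatorname{div}p_n)(x-x_T)$. Comparison with a disc gives $\int_T|x-x_T|^2\,dx\ge|T|^2/(2\pi)$. Thus
$$\|\nabla v_n-p_n\|^2\ge\frac1{8\pi}\sum_T\|\operatorname{div}p_n\|_{L^1(T)}^2\ge\frac{\|\operatorname{div}p_n\|_{L^1(\Omega)}^2}{8\pi\,\#\mathcal T_n}.$$
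If the assertion failed, a subsequence would satisfy $\operatorname{div}p_n\to0$ in $L^1$ and $p_n\rightharpoonup\nabla v$ in $L^2$. Then $v\in H_0^1(\Omega)$ would be harmonic, and hence zero. ∎

Along any run converging to a nonzero membrane, the rate $2/3$ is thus pre-asymptotic, whatever the meshes and the regularization parameters.

## 5 Conclusion

For Hölder obstacles and constant loads on convex polytopes, we determined the worst-case mesh complexity of the lowest-order primal-dual gap for every $\gamma\ge1$, including the logarithms. The cost at intermediate parameters comes from the piecewise constant multiplier and cannot be removed by better meshes. The upper bounds use the exact obstacle and meshes built from the exact solution. Whether a computable refinement loop attains them, and whether they extend to moving obstacles, is not decided here.

## A Appendix

*Proof of Lemma 4.* Put into $\mathcal F$ all bisection simplices with $h_T>\sqrt\varepsilon$. Their number is $\lesssim\varepsilon^{-d/2}\le\Theta(\varepsilon)$. By (3) and (6), both estimates then hold for $H_\nu$. It remains to treat $V:=\Gamma*\nu$.

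Write $m:=m_\varepsilon$. Let $\rho:=h$ for $d\ge3$ and $\rho:=h^2$ for $d=2$, and set $\Lambda:=m\rho^{-d}$. Then $\nu\lesssim\Lambda$ and $mk(\rho)\approx\varepsilon$. Define
$$F:=|D^2V|+\mathcal M\nu,$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Both $\mathcal M$ and $\nu\mapsto D^2(\Gamma*\nu)$ are of weak type $(1,1)$ and bounded on $L^q$ for $1<q<\infty$ [Ste70, Chapters I–III]. Hence, for $t>0$ and each fixed such $q$,
$$|\{F>t\}|\lesssim1/t,\qquad \|F\|_{L^q}^q\lesssim\Lambda^{q-1}.\tag{14}$$

*The marked family.* Let $a_T$ be a median of $F$ on $T$, so that $\{F\ge a_T\}$ and $\{F\le a_T\}$ each occupy at least half of $T$. Add to $\mathcal F$ all bisection simplices with $h_T>\rho$ and $a_T|T|>m$. If such a simplex has generation $j$, then $F\gtrsim m2^j$ on half of it. By (14), there are $\lesssim1/m$ of them per generation. There are $\lesssim\log(1/\rho)$ generations, so $\#\mathcal F\lesssim\Theta(\varepsilon)$ by (7).

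Let $\mathcal T$ avoid $\mathcal F$. By (3) and (14), the elements with $h_T\le\rho$ contribute at most
$$C\rho^2\|D^2V\|^2\lesssim\rho^2\Lambda\lesssim mk(\rho)\approx\varepsilon$$
to $\sum_T\operatorname{err}_T^2(V)$. From now on let $h_T>\rho$, so that $a_T|T|\le m$. Split $V=V_1+V_2$ with $V_1:=\Gamma*(\nu\mathbb 1_{\omega_T})$. The masses $m_T:=\int_{\omega_T}\nu$ satisfy
$$m_T\lesssim|T|\inf_T\mathcal M\nu\le a_T|T|\le m,\qquad \sum_Tm_T\lesssim1.$$

*The far field.* The function $V_2$ is harmonic near $T$. With $x_T$ the barycentre, summation over dyadic annuli gives
$$h_T\|D^3V_2\|_{L^\infty(T)}\lesssim\int\frac{h_T\,\nu(\xi)}{(h_T+|x_T-\xi|)^{d+1}}\,d\xi\lesssim\inf_T\mathcal M\nu\le a_T .$$
By the weak type estimate, $|D^2V_1|\lesssim m_T/|T|\lesssim a_T$ outside a set of measure $|T|/4$. Since $|D^2V|\le a_T$ on half of $T$, there is a point of $T$ at which $|D^2V_2|\lesssim a_T$. The bound on $D^3V_2$ extends this to all of $T$. Consequently,
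$$\|V_2-IV_2\|_{L^\infty(T)}\lesssim h_T^2a_T\lesssim mh_T^{2-d}\lesssim\varepsilon,$$
$$\operatorname{err}_T^2(V_2)\lesssim h_T^2a_T^2|T|\lesssim m^{2/d}a_T^{2-2/d}|T|\lesssim m^{2/d}\int_TF^{2-2/d}\,dx .$$
For $d\ge3$, (14) bounds the sum of the last terms by a multiple of $m^{2/d}\Lambda^{1-2/d}=mk(\rho)$. For $d=2$ we obtain the same bound from
$$\int_\Omega F\,dx\le|\Omega|+\int_1^{\rho^{-2}}|\{F>t\}|\,dt+\rho^2\|F\|^2\lesssim\log(1/\rho).$$

*The near field.* Let $B=B(x_T,Ch_T)\supset\omega_T$ with $C\ge2$. For $d=2$, add a constant to $V_1$ so that its kernel becomes $\frac1{2\pi}\log(2Ch_T/|x|)$. This does not change the interpolation errors. Splitting the convolution at distance $\rho$, and using Fubini's theorem for the second bound, we find
$$0\le V_1\lesssim(\Lambda\rho^d+m_T)k(\rho)\lesssim\varepsilon\ \text{ on }B,\qquad \int_BV_1\,dx\lesssim h_T^2m_T .$$
In particular, $\|V_1-IV_1\|_{L^\infty(T)}\lesssim\varepsilon$. Since $\rho\le h$, this completes the maximum norm estimate.

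Caccioppoli's inequality gives
$$\|\nabla V_1\|_{L^2(T)}^2\lesssim\int_{\omega_T}\nu V_1\,dx+h_T^{-2}\int_BV_1^2\,dx\lesssim\varepsilon m_T .$$
The flux of $\nabla\Gamma(\cdot-\xi)$ through a facet is a normalized solid angle, so its modulus is at most one. The fluxes of $\nabla V_1$ through the facets of $T$ are therefore bounded by $m_T$. Scaling yields
$$\|I_{RT}\nabla V_1\|_{L^2(T)}^2\lesssim h_T^{2-d}m_T^2\lesssim\varepsilon m_T .$$
Thus $\operatorname{err}_T^2(V_1)\lesssim\varepsilon m_T$, and summation over $T$ finishes the proof. ∎
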